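\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Pixelwise convergence of the stochastic variance reduced primal dual fixed point method: sharp rates in 2D and a threshold in 3D}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the stochastic variance reduced primal dual fixed point method (SVRG-PDFP) makes every pixel accurate in a number of iterations independent of the image size. We answer this for the anisotropic TV-$L_2$ model with a strongly convex data term of finite range. Let $\kappa$ be the largest off-diagonal absolute row sum of the Hessian divided by its smallest eigenvalue. In 2D the answer is always yes: the error at each pixel decays like a power of the iteration number, uniformly in the image. In 3D the answer is yes if
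\[
\kappa<12\cos\tfrac{2\pi}{9}\big(1+\cos\tfrac{2\pi}{9}\big)=16.23\ldots,
\]
and no above this value. There, every local method can need a number of iterations proportional to the side of the volume, although the mean squared error of SVRG-PDFP remains $\mathcal{O}(1/k)$ uniformly. We find the exact exponent of the pixelwise rate for $\kappa\ge4+2\sqrt2$. For $\kappa>1$ we also find the exact exponent with which the influence of distant data on the minimizer decays.
\end{abstract}

\section{Introduction.}
Many image reconstruction tasks lead to the TV-$L_2$ model
\begin{equation}\label{pb}
\min_{x\in\mathbb{R}^\Omega}~f(x)+\nu\|Bx\|_1,\qquad f(x)=\frac1n\sum_{i=1}^n\frac12\|\mathcal{A}_ix-b_i\|_2^2 .
\end{equation}
Here $\Omega$ is a box in $\mathbb{Z}^D$ with $D\in\{2,3\}$, $B$ is the discrete gradient and $\nu>0$. We call the points of $\Omega$ pixels in both dimensions.

The primal dual fixed point method (PDFP) \cite{PDFP,LV} solves \eqref{pb} without inner subproblems. Zhu and Zhang \cite{ZZ} combined it with the SVRG estimator \cite{SVRG} and proved an ergodic $\mathcal{O}(1/k)$ rate. They tested the resulting SVRG-PDFP on 2D and 3D reconstructions and measured the quality by PSNR. Both their rate and the PSNR concern sums over all pixels, and a small structure can be wrong while the averaged error is tiny. For a single pixel, their theorem bounds the squared error only by $\mathcal{O}(|\Omega|/k)$, even for strongly convex $f$. This leads to our question:
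\begin{quote}
Does SVRG-PDFP converge at every pixel at a rate that does not depend on $|\Omega|$, and is the answer the same in 2D and in 3D?
\end{quote}

The convergence results that we know do not decide this. The bounds for stochastic primal dual methods in \cite{Salim} and the accelerated bounds in \cite{CP} carry the same factor $|\Omega|$. The linear rates in \cite{AFC,LFP} have constants that depend on the instance. Jacobs et al.\ \cite{JLLO} obtain a rate independent of the grid, but for the objective value and with a global preconditioner.

A related subject is the locality of minimizers \cite{DMS,RT,SAZ}. The closest result is that of Shin, Anitescu and Zavala \cite{SAZ}. They show that the influence of distant data decays exponentially in graph-structured programs, under second order sufficiency and linear independence of the active constraints. The latter fails for total variation, because the constraints $(Bx)_e=0$ around a cycle in a flat region are dependent. In the continuum, the dimension is known to affect the convergence of level sets and the boundedness of TV minimizers when the data are not uniformly bounded \cite{IM,BIM}. The statistical error of TV denoising at a single pixel is studied in \cite{ZC,TZ}. The last four works concern exact minimizers and give no iteration counts.

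In this paper we answer the question when $f$ is strongly convex and couples only nearby pixels, as in denoising or in deblurring with a ridge term. Each iteration is then a local operation. In 2D there is always a uniform polynomial rate. In 3D there is one when the coupling ratio $\kappa$ is below an explicit constant, and above that constant no local method has any uniform rate. The picture resembles the regularity theory of elliptic systems, with Meyers' estimate in the plane \cite{Meyers}, De Giorgi's counterexample in space \cite{DG}, and thresholds on the ellipticity ratio \cite{Kosh}. This analogy guided our proofs, which are self-contained.

Section 2 recalls the algorithm and Section 3 states the results. Section 4 describes the examples that show sharpness. All theorems are proved in the Appendix.

\section{Algorithm.}
We write $|p-p'|$ for the maximum norm distance between pixels. An edge is a pair $e=(p,p+\mathbf{e}_i)$ in $\Omega$, and $(Bx)_e=x(p+\mathbf{e}_i)-x(p)$. Let $g=\nu\|\cdot\|_1$. Its conjugate is the indicator of $V=\{v:\|v\|_\infty\le\nu\}$, so the dual proximal step is the coordinatewise projection $\Pi_V$.

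Write $\nabla f(x)=Hx-c$. We call $c=\frac1n\sum_i\mathcal{A}_i^Tb_i$ the \emph{data}. A primal dual solution $z^*=(x^*,v^*)$ is characterized by
\begin{equation}\label{kkt}
Hx^*-c+B^Tv^*=0,\qquad v^*\in\partial g(Bx^*).
\end{equation}
The indices are split into blocks $I_1,\dots,I_{n/b}$ of size $b$. The block Hessians $H_j=\frac1b\sum_{i\in I_j}\mathcal{A}_i^T\mathcal{A}_i$ have mean $H$. Since $g^*$ is not strongly convex, the relevant variant is Algorithm 2 of \cite{ZZ}. We state it with a single iteration counter.

\begin{center}
\fbox{\parbox{0.82\textwidth}{
\textbf{Algorithm: SVRG-PDFP for problem \eqref{pb}}\\
\rule{0.82\textwidth}{1.5pt}\\
\textbf{Input}: $\gamma,\lambda>0$, epoch length $m$, $x_0=\tilde x_0\in\mathbb{R}^\Omega$, $v_0\in V$.\\
\textbf{for} $s=0,1,2,\dots$ do\\
\hspace*{1.5em}\textbf{for} $k=sm,\dots,sm+m-1$ do\\
\hspace*{3em}Draw $j\in\{1,\dots,n/b\}$ uniformly and independently.\\
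\hspace*{3em}$\nabla\hat f(x_k)=H_j(x_k-\tilde x_s)+\nabla f(\tilde x_s)$\\
\hspace*{3em}$y_{k+1}=x_k-\gamma\nabla\hat f(x_k)-\gamma B^Tv_k$\\
\hspace*{3em}$v_{k+1}=\Pi_V\big(v_k+\frac{\lambda}{\gamma}By_{k+1}\big)$\\
\hspace*{3em}$x_{k+1}=x_k-\gamma\nabla\hat f(x_k)-\gamma B^Tv_{k+1}$\\
\hspace*{1.5em}\textbf{end for}\\
\hspace*{1.5em}$\tilde x_{s+1}=\frac1m\sum_{i=1}^m x_{sm+i}$\\
\textbf{end for}
}}
\end{center}
With a single block this is PDFP.

\section{Convergence Analysis.}
We begin with the assumptions and with the function that determines all the exponents.

\begin{assumption}\label{as1}
For every $j$ we have $0\preceq H_j\preceq LI$, and $H_j(p,p')=0$ whenever $|p-p'|>\rho$. Here $\rho\ge1$.
\end{assumption}

\begin{assumption}\label{as2}
$H\succeq\mu I$ with $\mu>0$, and $\sum_{p'\ne p}|H(p,p')|\le S$ for every $p$. We put $\kappa=S/\mu$.
\end{assumption}

For denoising one has $\kappa=0$. For $H=\mathcal{A}^T\mathcal{A}+\mu I$, with $\mathcal{A}$ a convolution by a nonnegative kernel of mass one, one can take $\kappa=1/\mu$.

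We use the step sizes of \cite{ZZ}:
\begin{equation}\label{steps}
0<\gamma\le\min\Big\{\frac1{\|H\|_2},\frac1{2M}\Big\},\qquad 0<\lambda\le\frac1{\|B\|_2^2}.
\end{equation}
The variance constant $M$ is any number with $\frac bn\sum_j(H_j-H)^2\preceq\frac M4H$. The choices $M=4L$ and $\lambda=1/(4D)$ are always admissible.

Throughout, $C$ denotes positive constants that depend only on $D,\rho,L,\mu,S,\gamma,\lambda,m$ and on the parameter $\delta$ below. They never depend on $\Omega$, $c$, $\nu$, the pixel or the iteration number.

\begin{definition}
For $0\le\delta<1$ let
\begin{equation}\label{omega}
\omega(\delta)=\max_{\zeta\ge0}\frac{\cosh(\delta\zeta)-1}{\cosh\zeta},\qquad
\alpha(\delta)=1-\frac{D(1-\delta)}2 .
\end{equation}
Thus $\alpha(\delta)=\delta$ in 2D and $\alpha(\delta)=(3\delta-1)/2$ in 3D.
\end{definition}

\begin{lemma}\label{lmom}
The function $\omega$ is a continuous increasing bijection of $[0,1)$ onto itself, and $\delta^2/2\le\omega(\delta)\le\delta^2$. Moreover
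\[
\frac1{\omega(1/2)}=4+2\sqrt2,\qquad \frac1{\omega(1/3)}=\kappa_*:=12\cos\tfrac{2\pi}9\big(1+\cos\tfrac{2\pi}9\big).
\]
\end{lemma}

For $\kappa>1$ let $\delta_*$ be the solution of $\kappa\,\omega(\delta_*)=1$. Then $\kappa^{-1/2}\le\delta_*\le(2/\kappa)^{1/2}$.

\subsection{Upper bounds}

\begin{theorem}\label{thm1}
Suppose Assumptions \ref{as1} and \ref{as2} and condition \eqref{steps} hold, and let $E=\nu+\|x_0-x^*\|_\infty$. If $0\le\delta\le\frac12$ and $\kappa\,\omega(\delta)<1$, then
\begin{equation}\label{pix}
\max_{p\in\Omega}~\E|x_k(p)-x^*(p)|^2\le CE^2k^{-\alpha(\delta)}\qquad\text{for all }k\ge1 .
\end{equation}
For every value of $\kappa$, one also has $\frac1{|\Omega|}\E\|x_k-x^*\|_2^2\le CE^2/k$.
\end{theorem}

By convexity, \eqref{pix} also holds with $k=mT$ for the averaged output $\overline x_T=\frac1T\sum_{s=1}^T\tilde x_s$ of \cite{ZZ}. The same exponent controls how the minimizer depends on distant data.

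\begin{theorem}\label{thm2}
Suppose Assumptions \ref{as1} and \ref{as2} hold. Let $0<\delta<1$ satisfy $\kappa\,\omega(\delta)<1$ and $\alpha(\delta)>0$. Let $x^*$ and $x'$ be the minimizers for data $c$ and $c'$ that agree at all pixels at distance less than $R\ge2$ from $p$. Then
\[
|x^*(p)-x'(p)|\le C\big(\nu+\|c-c'\|_\infty\big)\Big(\frac{\log R}R\Big)^{\alpha(\delta)} .
\]
\end{theorem}

\begin{remark}
\textbf{(Reconstruction by tiles)} By \eqref{kkt}, the restriction of $x^*$ to a smaller box is the minimizer on that box, with the principal submatrix of $H$ and with data modified only within distance $\rho$ of the cut. So whenever Theorem \ref{thm2} applies, an image can be reconstructed to a given pixel accuracy from independent tiles whose overlap does not depend on $|\Omega|$.
\end{remark}

\subsection{Lower bounds}

\begin{theorem}\label{thm3}
Let $\kappa=S/\mu>1$. There is $L=L(\mu,S)$ with the following property. For every $\delta\in(\delta_*,1)$ with $\alpha(\delta)\ge0$ and every $R\ge1$, there are a cube $\Omega$ of side at most $CR$, a pixel $p$, a matrix $H$ and data $c,c'$ such that:
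\begin{itemize}
\item Assumptions \ref{as1} and \ref{as2} hold with $\rho=1$ and $H_j=H$;
\item $\|c\|_\infty,\|c'\|_\infty\le C$, and $c=c'$ at all pixels at distance less than $R$ from $p$;
\item for $\nu=1$ the two minimizers satisfy $\|x^*\|_\infty,\|x'\|_\infty\le2$ and
\[
|x^*(p)-x'(p)|\ge C^{-1}R^{-\alpha(\delta)} .
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor1}
In the setting of Theorem \ref{thm3}, fix $\gamma\le1/L$ and $\lambda\le1/(4D)$. For every sufficiently large $k$ there is an instance with $E\le3$ on which PDFP, started at zero, satisfies
\[
|x_k(p)-x^*(p)|^2\ge C^{-1}(k\log^4k)^{-\alpha(\delta)} .
\]
Hence, if $\kappa\ge4+2\sqrt2$ and $\alpha(\delta_*)>0$, the supremum of the exponents for which \eqref{pix} holds is exactly $\alpha(\delta_*)$.
\end{corollary}

Call a possibly randomized method \emph{local with speed $a$} if the law of $x_k(p)$ depends on $c$ only through its values within distance $ak$ of $p$. The method may use $\Omega$ and $H$ freely. PDFP and both variants of SVRG-PDFP in \cite{ZZ}, started at zero, are local with speed $\rho+2$.

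\begin{corollary}\label{cor2}
Let $D=3$. If $\kappa<\kappa_*$, then \eqref{pix} holds with a positive exponent. If $\kappa>\kappa_*$, then for every $R\ge1$ there are two instances, with uniformly bounded data and on a cube of side at most $CR$, with the following property. For every local method with speed $a$ and every $k<R/a$, one of the two instances has
\[
\E|x_k(p)-x^*(p)|^2\ge C^{-1}.
\]
\end{corollary}

\begin{remark}
\textbf{(Comparisons with \cite{ZZ,SAZ})} The linear rates compared in \cite{ZZ} require that $g^*$ be strongly convex or that $B$ have full row rank. The exponential decay in \cite{SAZ} requires a similar rank condition. Neither holds for \eqref{pb}. Theorems \ref{thm2} and \ref{thm3} show that the worst-case decay is then polynomial in 2D and may be absent in 3D.
\end{remark}

Table \ref{tab} collects the results.

\begin{table}[ht]
\centering
\caption{Suprema of the exponents that are valid uniformly in $\Omega$.}\label{tab}
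\medskip
\begin{tabular}{|c|c|c|c|}
\hline
 & Coupling & Influence of data at distance $R$ & Squared pixel error at step $k$\\
\hline
2D & $1<\kappa<4+2\sqrt2$ & $\delta_*$ & at least $1/2$\\
2D & $\kappa\ge4+2\sqrt2$ & $\delta_*$ & $\delta_*$\\
\hline
3D & $1<\kappa<4+2\sqrt2$ & $(3\delta_*-1)/2$ & at least $1/4$\\
3D & $4+2\sqrt2\le\kappa<\kappa_*$ & $(3\delta_*-1)/2$ & $(3\delta_*-1)/2$\\
3D & $\kappa>\kappa_*$ & no decay & no decay\\
\hline
\end{tabular}
\end{table}

\section{Worst-case Examples.}\label{secex}
The examples behind Theorem \ref{thm3} are chains of interlocking combs of geometrically increasing size. Total variation keeps each comb flat. The data term couples the teeth of consecutive combs, so that a small shift of one comb forces a larger shift of the next smaller one.

\subsection{A chain of combs.}
Fix $\zeta>0$ such that
\begin{equation}\label{lever}
S\big(\cosh(\delta\zeta)-1\big)>\mu\cosh\zeta .
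\end{equation}
A maximizer in the definition of $\omega(\delta_*)$ works for all $\delta>\delta_*$. Put
\[
\varrho=e^{2\zeta/D},\qquad \vartheta=e^{(1-\delta)\zeta}=\varrho^{1-\alpha(\delta)} .
\]
The construction uses a large integer $N$ and a small $\sigma>0$, both fixed in the Appendix, and an integer $J\ge2$.
\begin{itemize}
\item \emph{Cross-sections.} For $0\le\ell\le J$ let $N_\ell=\lceil N\varrho^\ell\rceil$ and
\[
X_\ell=\{0,\dots,2N_\ell-1\}\times\{0,\dots,N_\ell-1\}^{D-2}.
\]
\item \emph{Intervals.} On the first axis, starting at $0$, place consecutive integer intervals $U_0,W_0,U_1,W_1,\dots,U_J$ with $|U_\ell|=\lceil\sigma N_\ell\rceil$ and $|W_\ell|=N_\ell$.
\item \emph{Combs.} The comb $\Gamma_\ell$ consists of a solid back and two sets of teeth:
\[
\Gamma_\ell=(U_\ell\times X_\ell)\cup\{p\in W_\ell\times X_\ell:p_2\text{ even}\}\cup\{p\in W_{\ell-1}\times X_{\ell-1}:p_2\text{ odd}\}.
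\]
The second set is omitted for $\ell=J$ and the third for $\ell=0$. Let $\Omega$ be a smallest cube containing all the combs.
\item \emph{Coupling.} Pair each $p\in W_\ell\times X_\ell$ having $p_2$ even with $p'=p+\mathbf{e}_2\in\Gamma_{\ell+1}$. Define the symmetric matrix $H$ by
\begin{equation}\label{Hex}
x^THx=\mu\|x\|_2^2+S\sum_{\text{pairs}}\big(e^{-\zeta/2}x(p)-e^{\zeta/2}x(p')\big)^2+\sum_{\ell<J}h_\ell\sum_{p\in\Gamma_\ell}x(p)^2 .
\end{equation}
The numbers $h_\ell\in[0,S]$ will balance the forces on each comb.
\end{itemize}
The pairs are disjoint, so Assumptions \ref{as1} and \ref{as2} hold with $\rho=1$ and $L=\mu+S+2S\cosh\zeta$. Any data $c$ are realized by $f(x)=\frac12\|H^{1/2}x-H^{-1/2}c\|_2^2$.

\subsection{2D case.}
A comb of diameter $R$ stays flat under forces of order $1/R$ per pixel, so the largest comb is shifted by about $1/R$. At each level the diameter shrinks by the factor $\varrho$, while the shift grows only by $\vartheta=\varrho^{1-\delta}$. The smallest comb therefore moves by about $R^{-\delta}$.

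\subsection{3D case.}
For $\delta=1/3$ we have $\vartheta=\varrho$, and the shift of the smallest comb does not depend on $R$. For example, $\zeta=\log8$ gives $\varrho=\vartheta=4$. Condition \eqref{lever} then reads $\kappa>65/4=16.25$, which is already close to $\kappa_*$.

\section{Discussions and Conclusion.}
For a local and strongly convex data term, SVRG-PDFP with its usual constant step sizes resolves every pixel of a 2D image at a rate independent of the image size. In 3D this is guaranteed below the threshold $\kappa_*$. Above it, the error can stay of order one at some pixels while the mean squared error tends to zero.

Three limitations remain. For $\kappa<4+2\sqrt2$, which includes denoising, we do not know whether the exponents $1/2$ and $1/4$ in Theorem \ref{thm1} are optimal. The examples use a spatially varying operator, so convolutions may behave better. Finally, the Radon transform does not have finite range, so the CT experiments of \cite{ZZ} are outside our assumptions.

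\section*{Appendix.}
\setcounter{section}{1}
\setcounter{theorem}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{\Alph{section}}

\noindent\textbf{Proof of Lemma \ref{lmom}:}
\begin{proof}
As a supremum of convex functions of $\delta$, the function $\omega$ is convex and finite on $(-1,1)$, hence continuous. Power series give $\cosh(\delta\zeta)-1\le\delta^2(\cosh\zeta-1)$, and the choice $\zeta=2$ gives $\omega(\delta)\ge2\delta^2/\cosh2\ge\delta^2/2$. So $\omega$ is strictly increasing on $[0,1)$. Taking $\zeta$ large shows that $\omega(\delta)\to1$ as $\delta\to1$.

With $a=\cosh(\zeta/2)$ we get $1/\omega(1/2)=\min_{a>1}\frac{2a^2-1}{a-1}=4+2\sqrt2$. With $a=\cosh(\zeta/3)$ we get $1/\omega(1/3)=\min_{a>1}\frac{4a^3-3a}{a-1}$. The minimizer solves $8a^3-12a^2+3=0$, and the minimum equals $12a^2-3$. Substituting $a=(1+t)/2$ gives $t^3-3t+1=0$, whose only root above $1$ is $t=2\cos(2\pi/9)$. The minimum is $3t(t+2)=\kappa_*$.
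\end{proof}

The proof of Theorem \ref{thm1} has two parts. Lemmas \ref{lm1}--\ref{lm3} show that the residual at step $k$ is $\mathcal{O}(1/k)$ in root mean square on every window of radius $\sqrt k$. Lemmas \ref{lm4} and \ref{lm5} convert this into an $\ell^q$ bound on the error, with $q=2/(1-\delta)$.

We localize with slowly varying weights, as in Gaffney's method \cite{Gaf}. For $0\le\eps\le1$, an \emph{$\eps$-weight} is a function $\varphi:\Omega\to(0,\infty)$ with $|\log\varphi(p)-\log\varphi(p')|\le\eps|p-p'|$. An edge receives the weight of its first endpoint, and $\Phi$ denotes multiplication by $\varphi$. We write
\[
\langle x,x'\rangle=(\Phi x)^T\Phi x',\qquad \|x\|=\|\Phi x\|_2,\qquad [x,x']=(\Phi x)^TH\Phi x',\qquad [x]^2=[x,x].
\]
The first two notations are also used for dual vectors and for pairs $z=(x,v)$. Norms with a subscript are unweighted. Note that $\mu\|x\|^2\le[x]^2\le L\|x\|^2$.

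Let $W$ be one of $H_j,H,B,B^T$. The matrix $\Phi W\Phi^{-1}-W$ has at most $C$ nonzero entries in each row and column, each of size at most $C\eps$. Hence
\begin{equation}\label{comm}
\|\Phi W\Phi^{-1}-W\|_{q\to q}\le C\eps\qquad(1\le q\le\infty).
\end{equation}
Together with \eqref{steps} this gives
\begin{gather}
|\langle Bx,v\rangle-\langle x,B^Tv\rangle|\le C\eps\|x\|\|v\|,\qquad
|\langle Hx,x'\rangle-[x,x']|\le C\eps\|x\|\|x'\|,\label{w1}\\
\lambda\|B^Tv\|^2\le(1+C\eps)\|v\|^2,\qquad
\|(I-\gamma H)x\|^2\le\|x\|^2-(1-C\eps)\gamma[x]^2,\label{w2}\\
\gamma^2\,\frac bn\sum_j\|(H_j-H)x\|^2\le(1+C\eps)\frac\gamma8[x]^2.\label{w3}
\end{gather}

A \emph{step with error $\eta$} is a PDFP step that uses $\nabla f(x)+\eta$ in place of $\nabla f(x)$. In epoch $s$, SVRG-PDFP makes steps with errors $\eta_k=(H_j-H)(x_k-\tilde x_s)$, which have conditional mean zero. We write $\Delta z_k=z_{k+1}-z_k$ and put
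\[
\tau=\gamma^2/\lambda,\qquad Q(u)=\tau\|u\|^2-\tfrac14\|\gamma B^Tu\|^2,\qquad G(v)=\langle Bx^*,v^*-v\rangle .
\]
By \eqref{kkt}, $G\ge0$ on $V$. We always take $\eps$ so small that $\|\gamma B^Tu\|^2\le\frac{15}{14}\tau\|u\|^2$. Then $\frac\tau2\|u\|^2\le Q(u)\le\tau\|u\|^2$. The form $Q$ uses the slack in the dual step size found by Li and Yan \cite{LY}.

\begin{lemma}\label{lm1}
Let $z\mapsto z^+$ be a step with error $\eta$, and let $\hat z\mapsto\hat z^+$ be an exact step. Write $(\xi,u)=z-\hat z$, $(\xi^+,u^+)=z^+-\hat z^+$ and $w=(I-\gamma H)\xi-\gamma\eta$. For $\theta\in(0,\frac14]$ and $\eps$ small enough in terms of $\theta$,
\begin{equation}\label{onestep}
\|\xi^+\|^2+Q(u^+)+\frac\tau{16}\|u^+-u\|^2+\frac14\|\gamma B^Tu\|^2\le(1+\theta)\|w\|^2+(1+C_\theta\eps^2)Q(u).
\end{equation}
If $\hat z=z^*$, one may add $2\gamma G(v^+)$ to the left-hand side.
\end{lemma}

\begin{proof}
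Let $a=\gamma B^Tu$ and $a^+=\gamma B^Tu^+$. Then $\xi^+=w-a^+$, and the intermediate points satisfy $y-\hat y=w-a$. Projection onto an interval is firmly nonexpansive, so on each edge
\[
u_e^+(u^+-u)_e\le\tfrac\lambda\gamma\,u_e^+\big(B(w-a)\big)_e .
\]
If $\hat z=z^*$, then $\hat y=x^*$. The variational inequality of the projection, tested with $v_e^*$, then gives the same bound with $\frac\lambda\gamma u_e^+(Bx^*)_e$ added on the right. This produces the term $2\gamma G(v^+)$, which is carried along unchanged below.

Multiply by $2\tau\varphi(e)^2$, sum over the edges and use \eqref{w1}:
\[
\tau\big(\|u^+\|^2-\|u\|^2+\|u^+-u\|^2\big)\le2\langle a^+,w-a\rangle+\mathrm{err},\qquad \mathrm{err}=C\eps\|u^+\|\|w-a\| .
\]
Adding $\|\xi^+\|^2=\|w\|^2-2\langle w,a^+\rangle+\|a^+\|^2$ gives
\[
\|\xi^+\|^2+\tau\big(\|u^+\|^2-\|u\|^2+\|u^+-u\|^2\big)\le\|w\|^2+\|a^+-a\|^2-\|a\|^2+\mathrm{err}.
\]
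Splitting $\|a^+-a\|^2$ into the fractions $\frac78$ and $\frac18$, we have
\[
\|a^+-a\|^2\le\tfrac{15}{16}\tau\|u^+-u\|^2+\tfrac14\|a^+\|^2+\tfrac14\|a\|^2 .
\]
Therefore
\[
\|\xi^+\|^2+Q(u^+)+\tfrac\tau{16}\|u^+-u\|^2+\tfrac12\|a\|^2\le\|w\|^2+Q(u)+\mathrm{err}.
\]
Finally, $\|u^+\|\le\|u\|+C\|w-a\|$. For small $\eps$, Young's inequality gives $\mathrm{err}\le\theta(\|w\|^2+\|a\|^2)+C_\theta\eps^2Q(u)$.
\end{proof}

\begin{lemma}\label{lm2}
There is a constant $\eps_0\in(0,1]$ such that the following holds whenever $0\le t<K$ and $\eps\le\eps_0/\sqrt K$. Let $(\hat z_k)_{k\ge t}$ be an exact PDFP trajectory. For another sequence $(z_k)$ put $(\xi_k,u_k)=z_k-\hat z_k$ and
\[
\mathcal N=\max_{t\le k\le K}\E\|z_k-\hat z_k\|^2+\sum_{k=t}^{K-1}\E\big(\|\xi_k\|^2+\|B^Tu_k\|^2+\|\Delta u_k\|^2\big).
\]
\begin{itemize}
\item[(a)] If $(z_k)$ is generated by steps with arbitrary errors $\eta_k$, then
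\[
\mathcal N\le C\,\E\Big(\|z_t-\hat z_t\|^2+\sum_{k=t}^{K-1}\|\eta_k\|^2\Big).
\]
\item[(b)] If $(z_k)$ is generated by SVRG-PDFP, $t=sm$, and $\hat z_t$ is determined by $z_0,\dots,z_t$, then
\[
\mathcal N\le C\,\E\Big(\|z_t-\hat z_t\|^2+\|\tilde x_s-\hat x_t\|^2+\sum_{k=t}^{K-1}\|\Delta\hat x_k\|^2\Big).
\]
If $\hat z_k\equiv z^*$, then $\sum_{k=t+1}^K\E G(v_k)$ obeys the same bound.
\end{itemize}
\end{lemma}

\begin{proof}
We apply Lemma \ref{lm1} with $\theta$ and $\eps_0$ small constants. In case (a), Young's inequality and \eqref{w2} give
\[
(1+\theta)\|w_k\|^2\le\|\xi_k\|^2-\tfrac\gamma2[\xi_k]^2+C\|\eta_k\|^2 .
\]

In case (b), let step $k$ belong to epoch $s'\ge s$. Let $\check x_k=\hat x_t$ if $s'=s$. Otherwise let $\check x_k$ be the mean of $\hat x_i$ over $(s'-1)m<i\le s'm$. With $\tilde\xi_k=\tilde x_{s'}-\check x_k$ we have
\[
[x_k-\tilde x_{s'}]^2\le3[\xi_k]^2+3[\tilde\xi_k]^2+3[\hat x_k-\check x_k]^2 .
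\]
The error $\eta_k$ has mean zero given the past, and the past determines $\xi_k$. So \eqref{w2} and \eqref{w3} yield
\[
(1+\theta)\E\|w_k\|^2\le\E\Big(\|\xi_k\|^2-\tfrac{9}{16}\gamma[\xi_k]^2+\tfrac7{16}\gamma[\tilde\xi_k]^2+C\|\hat x_k-\check x_k\|^2\Big).
\]
Here the coefficients for $\theta=\eps=0$ would be $\frac58$ and $\frac38$. For every $K'\in(t,K]$, convexity gives
\[
\sum_{k=t}^{K'-1}[\tilde\xi_k]^2\le m[\tilde x_s-\hat x_t]^2+\sum_{k=t}^{K'-1}[\xi_k]^2,\qquad
\sum_{k=t}^{K'-1}\|\hat x_k-\check x_k\|^2\le4m^2\sum_{k=t}^{K-1}\|\Delta\hat x_k\|^2 .
\]

In either case let $\mathcal I$ be the expectation on the right-hand side of the claim, and let $T_k=\E(\|\xi_k\|^2+Q(u_k))$. Summing \eqref{onestep} gives
\[
T_{K'}+C^{-1}\sum_{k=t}^{K'-1}\E\big(\|\xi_k\|^2+\|B^Tu_k\|^2+\|\Delta u_k\|^2\big)\le C\mathcal I+C\eps^2\sum_{k=t}^{K'-1}T_k .
\]
If $\hat z_k\equiv z^*$, the terms $2\gamma\E G(v_{k+1})$ also appear on the left. Since $\eps^2K\le1$, Gronwall's inequality gives $T_{K'}\le C\mathcal I$ for all $K'\le K$. Substituting this back bounds the sums.
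\end{proof}

The next proof uses the principle that a summable and nearly monotone sequence decays quickly, as in \cite{DY}. The required summability comes from a weighted Lagrangian.

\begin{lemma}\label{lm3}
Let $K\ge1$, $\eps\le\eps_0/\sqrt K$ and $\mathcal E=\|z_0-z^*\|^2$. Then SVRG-PDFP satisfies
\[
\E\big(\|z_K-z_{K-1}\|^2+\|\eta_{K-1}\|^2\big)\le C\mathcal E/K^2 .
\]
\end{lemma}

\begin{proof}
In this proof $(\xi_k,u_k)=z_k-z^*$, $d_k=\E\|\Delta z_k\|^2$, and
\[
\Lambda_k=G(v_k)-\tfrac12[\xi_k]^2-\langle\xi_k,B^Tu_k\rangle .
\]
If step $k$ belongs to epoch $s$, then
\begin{equation}\label{noise}
\|\eta_k\|^2\le C\|x_k-\tilde x_s\|^2\le C\sum_{\max\{0,(s-1)m\}\le i<k}\|\Delta x_i\|^2 .
\end{equation}

\emph{Step 1.} Lemma \ref{lm2}(b) with $t=0$ and $\hat z_k\equiv z^*$ gives
\begin{equation}\label{s1}
\sum_{k=0}^K\E\|\xi_k\|^2+\sum_{k=0}^{K-1}d_k+\sum_{k=1}^K\E|\Lambda_k|\le C\mathcal E .
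\end{equation}
With \eqref{noise} this proves the lemma for $K<32m$. From now on $K\ge32m$.

\emph{Step 2.} Let $t\in[m,K)$ be a multiple of $m$, and put $\bar d_t=\sum_{i=t-m}^td_i$. We claim that
\begin{equation}\label{s2}
\max_{t\le k<K}d_k+\sum_{k=t}^{K-1}\E\big(\|\Delta x_k\|^2+\|B^T\Delta v_k\|^2+\|\eta_k\|^2\big)\le C\bar d_t .
\end{equation}
Start an exact trajectory at $\hat z_t=z_t$. Since $\|\hat z_{t+1}-z_{t+1}\|\le C\|\eta_t\|$, inequality \eqref{noise} gives $\E\|\Delta\hat z_t\|^2\le C\bar d_t$. Apply Lemma \ref{lm2}(a) to the two exact trajectories $(\hat z_{k+1})$ and $(\hat z_k)$:
\[
\max_{t\le k<K}\E\|\Delta\hat z_k\|^2+\sum_{k=t}^{K-1}\E\big(\|\Delta\hat x_k\|^2+\|B^T\Delta\hat v_k\|^2\big)\le C\bar d_t .
\]
By this bound and \eqref{noise}, Lemma \ref{lm2}(b) gives $\mathcal N\le C\bar d_t$ for the pair $(z_k),(\hat z_k)$. Writing $\Delta z_k=\Delta\hat z_k+\Delta(z-\hat z)_k$ proves \eqref{s2}, except for the terms $\eta_k$. These then follow from \eqref{noise}.

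\emph{Step 3.} We drop the index $k$ on increments. By \eqref{w1},
\begin{align*}
\Lambda_{k+1}-\Lambda_k&=-\langle Bx^*,\Delta v\rangle-\langle\xi_{k+1},B^T\Delta v\rangle-\langle\Delta x,B^Tu_k\rangle-[\xi_k,\Delta x]-\tfrac12[\Delta x]^2\\
&\le-\langle Bx_{k+1},\Delta v\rangle-\langle\Delta x,H\xi_k+B^Tu_k\rangle+C\eps\big(\|\xi_{k+1}\|\|\Delta v\|+\|\xi_k\|\|\Delta x\|\big).
\end{align*}
The updates and \eqref{kkt} give
\[
H\xi_k+B^Tu_k=-\Delta x/\gamma-\eta_k-B^T\Delta v,\qquad x_{k+1}=y_{k+1}-\gamma B^T\Delta v .
\]
Since $v_k\in V$, the projection gives $\langle By_{k+1},\Delta v\rangle\ge\frac\gamma\lambda\|\Delta v\|^2$. By Young's inequality,
\begin{equation}\label{s3}
\frac\gamma{2\lambda}\|\Delta v\|^2\le\Lambda_k-\Lambda_{k+1}+C\big(\|\Delta x\|^2+\|B^T\Delta v\|^2+\|\eta_k\|^2\big)+C\eps^2\big(\|\xi_k\|^2+\|\xi_{k+1}\|^2\big).
\end{equation}

\emph{Step 4.} By \eqref{s1} and averaging, there are a multiple $t_1\in[m,K/8]$ of $m$ and an integer $t_2\in[K/2,K]$ with
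\[
\bar d_{t_1}+\E|\Lambda_{t_1}|+\E|\Lambda_{t_2}|\le C\mathcal E/K .
\]
Sum \eqref{s3} over $t_1\le k<t_2$, and use \eqref{s2}, \eqref{s1} and $\eps^2\le1/K$. This gives $\sum_{k=t_1}^{t_2-1}d_k\le C\mathcal E/K$. Averaging once more, some multiple $t_3\in[K/4,3K/8]$ of $m$ has $\bar d_{t_3}\le C\mathcal E/K^2$. The lemma follows from \eqref{s2} with $t=t_3$.
\end{proof}

The next lemma is a matrix version of the $L^q$-dissipativity criteria for elliptic operators \cite{CM}.

\begin{lemma}\label{lm4}
Let $0\le\delta<1$ and $q=2/(1-\delta)$. Let $\psi(t)=|t|^{q-2}t$, applied coordinatewise. Under Assumption \ref{as2},
\[
\psi(Z)^THZ\ge\big(\mu-S\omega(\delta)\big)\|Z\|_q^q\qquad\text{for all }Z\in\mathbb{R}^\Omega .
\]
\end{lemma}

\begin{proof}
By continuity we may assume that $Z$ has no zero entry. Let $w_p=|Z_p|^{q/2}\operatorname{sign}Z_p$ and $\zeta_{pp'}=\log|w_p/w_{p'}|$. Since $q/2-1=\delta q/2$,
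\[
Z_p\psi(Z_{p'})+Z_{p'}\psi(Z_p)=2w_pw_{p'}\cosh(\delta\zeta_{pp'}),\qquad
w_p^2+w_{p'}^2=2|w_pw_{p'}|\cosh\zeta_{pp'} .
\]
By the symmetry of $H$ and the definition of $\omega$,
\begin{align*}
\psi(Z)^THZ&=w^THw+\sum_{p\ne p'}H(p,p')w_pw_{p'}\big(\cosh(\delta\zeta_{pp'})-1\big)\\
&\ge\mu\|w\|_2^2-\omega(\delta)\sum_{p\ne p'}|H(p,p')|\frac{w_p^2+w_{p'}^2}2\ge\big(\mu-S\omega(\delta)\big)\|w\|_2^2 .
\end{align*}
Finally, $\|w\|_2^2=\|Z\|_q^q$.
\end{proof}

Total variation remains monotone when it is tested against an increasing function of the error. This is its complete accretivity \cite{BC}, of which we need a localized and perturbed form.

\begin{lemma}\label{lm5}
Let $\kappa\,\omega(\delta)<1$ and $q=2/(1-\delta)$. There is a constant $\eps_1\in(0,1]$ with the following property. If $\eps\le\eps_1$ and
\[
Hx-c+B^Tv=r^x,\qquad v\in\partial g(Bx+r^v),
\]
then every $\eps$-weight $\varphi$ satisfies
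\begin{equation}\label{cacc}
\|\varphi(x-x^*)\|_q^2\le C\big(\nu\|\varphi^2r^v\|_{q/2}+\nu^2\eps^2\|\varphi\|_q^2+\|\varphi r^x\|_q^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi=x-x^*$, $u=v-v^*$ and $Z=\varphi\xi$. Then $H\xi+B^Tu=r^x$ and $|u_e|\le2\nu$. Monotonicity of the subdifferential on each edge gives $u_e(B\xi)_e\ge-2\nu|r^v_e|$.

We test the equation with $Y=\varphi\psi(Z)=\varphi^q\psi(\xi)$. Lemma \ref{lm4}, inequality \eqref{comm} and H\"older's inequality give
\[
Y^TH\xi=\psi(Z)^T\Phi H\Phi^{-1}Z\ge\big(\mu-S\omega(\delta)-C\eps\big)\|Z\|_q^q,\qquad
Y^Tr^x\le\|Z\|_q^{q-1}\|\varphi r^x\|_q .
\]
On an edge $e=(p,p')$, write $\psi(\xi_{p'})-\psi(\xi_p)=\pi_e(B\xi)_e$, where
\[
0\le\pi_e\le(q-1)\max\{|\xi_p|,|\xi_{p'}|\}^{q-2}.
\]
Then $(BY)_e=\varphi(p)^q\pi_e(B\xi)_e+(\varphi(p')^q-\varphi(p)^q)\psi(\xi_{p'})$. It follows that
\[
u_e(BY)_e\ge-C\nu\varphi(p)^2|r^v_e|\max\{|Z_p|,|Z_{p'}|\}^{q-2}-C\nu\eps\,\varphi(p')|Z_{p'}|^{q-1}.
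\]
Sum over the edges and apply H\"older's inequality. For $\eps_1$ small we obtain
\[
\|Z\|_q^q\le C\nu\|\varphi^2r^v\|_{q/2}\|Z\|_q^{q-2}+C\big(\nu\eps\|\varphi\|_q+\|\varphi r^x\|_q\big)\|Z\|_q^{q-1},
\]
which implies \eqref{cacc}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm1}:}
\begin{proof}
By the updates, $(x_k,v_k)$ satisfies the hypothesis of Lemma \ref{lm5} with
\[
r^x=(H-\gamma^{-1}I)\Delta x_{k-1}-\eta_{k-1},\qquad r^v=\gamma(BB^T-\lambda^{-1}I)\Delta v_{k-1}.
\]
Take $\eps=\min\{\eps_0,\eps_1\}/\sqrt k$ and $\varphi(p')=e^{-\eps|p'-p|}$. For $1\le a\le\infty$ we have $\|\varphi\|_a\le C\eps^{-D/a}$, on pixels and on edges. Hence $\mathcal E\le CE^2\eps^{-D}$, and Lemma \ref{lm3} gives
\[
\E\big(\|\varphi r^x\|_2^2+\|\varphi r^v\|_2^2\big)\le CE^2\eps^{4-D}.
\]
Since $\delta\le\frac12$, we have $2\le q\le4$. Define $a\in[2,\infty]$ by $\frac1a=\frac2q-\frac12$. Then
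\[
\nu\,\E\|\varphi^2r^v\|_{q/2}\le\nu\|\varphi\|_a\,\E\|\varphi r^v\|_2\le CE^2\eps^{2-2D/q}.
\]
The second term in \eqref{cacc} obeys the same bound. So does the third, because $\|\cdot\|_q\le\|\cdot\|_2$ and $4-D\ge2-2D/q$. Since $\varphi(p)=1$ and $1-D/q=\alpha(\delta)$, this proves \eqref{pix}.

For the last statement take $\varphi\equiv1$, $\eps=0$ and $q=2$. Then $\mathcal E\le CE^2|\Omega|$ and $\|r^v\|_1\le C|\Omega|^{1/2}\|r^v\|_2$. Lemmas \ref{lm3} and \ref{lm5} give $\E\|x_k-x^*\|_2^2\le CE^2|\Omega|/k$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm2}:}
\begin{proof}
Apply Lemma \ref{lm5} to a primal dual solution for $c'$, so that $r^x=c'-c$ and $r^v=0$. Take $\eps=\min\{\eps_1,2\log R/R\}$ and $\varphi(p')=e^{-\eps|p'-p|}$. Then $e^{-\eps R/2}\le C\eps$, and
\[
\|\varphi r^x\|_q\le\|c-c'\|_\infty\, e^{-\eps R/2}\|\varphi^{1/2}\|_q\le C\|c-c'\|_\infty\,\eps^{1-D/q}.
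\]
So \eqref{cacc} gives $|x'(p)-x^*(p)|\le C(\nu+\|c-c'\|_\infty)\eps^{\alpha(\delta)}$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm3}:}
\begin{proof}
We use the construction of Section \ref{secex}, with $\zeta$ a maximizer for $\omega(\delta_*)$. Then $L$ depends only on $\mu$ and $S$. Write $\alpha=\alpha(\delta)$. Let $\chi$ equal $\vartheta^{-\ell}$ on $\Gamma_\ell$ and $0$ outside the combs.

\emph{Step 1: balancing the combs.} There are $n_\ell=N_\ell^D$ pairs between $\Gamma_\ell$ and $\Gamma_{\ell+1}$. Put $n_{-1}=0$. For $\ell<J$, definition \eqref{Hex} gives
\begin{gather*}
\vartheta^\ell\sum_{p\in\Gamma_\ell}(H\chi)(p)=F_\ell+h_\ell|\Gamma_\ell|,\\
F_\ell=\mu|\Gamma_\ell|+Sn_\ell(e^{-\zeta}-\vartheta^{-1})+Sn_{\ell-1}(e^\zeta-\vartheta).
\end{gather*}
We have $|\Gamma_\ell|\le n_\ell(1+2\sigma+2/N)+n_{\ell-1}$, $n_{\ell-1}/n_\ell\le(1/\varrho+1/N)^D$ and $e^\zeta>\vartheta$. Therefore
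\[
\frac{F_\ell}{n_\ell}\le\mu\Big(1+2\sigma+\frac2N\Big)+S(e^{-\zeta}-\vartheta^{-1})+\big(\mu+S(e^\zeta-\vartheta)\big)\Big(\frac1\varrho+\frac1N\Big)^D .
\]
As $\sigma\to0$ and $N\to\infty$, the right-hand side tends to
\[
2e^{-\zeta}\big(\mu\cosh\zeta-S(\cosh(\delta\zeta)-1)\big),
\]
which is negative by \eqref{lever}. Fix $\sigma$ and $N$, independently of $J$, so that every $F_\ell<0$. Put $h_\ell=-F_\ell/|\Gamma_\ell|$. Since $-F_\ell\le Sn_\ell$, we have $0<h_\ell\le S$. Now $H\chi$ sums to zero on each $\Gamma_\ell$ with $\ell<J$, and $|H\chi|\le C\vartheta^{-\ell}$ there. It vanishes outside the combs.

\emph{Step 2: a dual certificate.} We construct $u$, supported on edges inside the combs $\Gamma_\ell$ with $\ell<J$, such that on each of these combs
\[
B^Tu=-H\chi,\qquad |u|\le CN_\ell\vartheta^{-\ell}\le C\varrho^{\alpha\ell}.
\]
A function with zero sum on a path equals $B^Tu$ for some $u$ on the edges of that path, with $\|u\|_\infty$ at most the $\ell^1$ norm of the function. We use this fact once in each coordinate direction.

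A line parallel to the first axis that meets $\Gamma_\ell$ does so in an interval of length at most $CN_\ell$, and this interval crosses the back $U_\ell\times X_\ell$. On each such interval, replace $-H\chi$ by the function with the same sum that is constant on the back and zero on the teeth. The new function is bounded by $C\vartheta^{-\ell}$, since $\sigma$ is fixed. Next, replace it by its averages along the lines of the back in direction $2$, and then in direction $3$ if $D=3$.

Each replacement changes the function by $B^T$ of a vector bounded by $CN_\ell\vartheta^{-\ell}$. The final function is constant on the back and has zero sum, so it vanishes. The sum of these vectors is the required $u$.

\emph{Step 3: the two problems.} Since $\alpha\ge0$, we can choose $a_0=C^{-1}\varrho^{-\alpha J}\le\frac12$ with $a_0\|u\|_\infty\le1$. Let $x^*=(-1)^\ell$ on $\Gamma_\ell$ and $x^*=0$ elsewhere. Let $v^*=\operatorname{sign}(Bx^*)$, with $\operatorname{sign}0=0$. Put
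\[
x'=x^*+a_0\chi,\qquad v'=v^*+a_0u,\qquad c=Hx^*+B^Tv^*,\qquad c'=Hx'+B^Tv' .
\]
On an edge inside a comb, or with both ends outside the combs, we have $Bx'=0$ and $|v'|\le1$. Only consecutive combs are adjacent. So on every other edge $|Bx^*|\ge1$, $|a_0B\chi|\le\frac12$ and $v'=v^*$. Thus $v'\in\partial g(Bx')$ for $\nu=1$. By \eqref{kkt}, $x^*$ and $x'$ are the minimizers for $c$ and $c'$.

Both data vectors are bounded by $C$, and $c'-c=a_0(H\chi+B^Tu)$ is supported in $\Gamma_J$. Let $p$ be the origin, which lies in $\Gamma_0$. Then $x'(p)-x^*(p)=a_0$, and $\Gamma_J$ is at distance at least $|W_{J-2}|\ge\varrho^{J-2}$ from $p$. Take the least $J\ge2$ with $\varrho^{J-2}\ge R$. Then $\varrho^J\le CR$, the side of $\Omega$ is at most $CR$, and $a_0\ge C^{-1}R^{-\alpha}$.
\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor1}:}
\begin{proof}
Use Theorem \ref{thm3} with $R=\sqrt k\log^2k$, and run PDFP from zero on both problems. The run for $c'$ is a run for $c$ with the constant error $\eta=c-c'$. For $\eps=\eps_0/\sqrt k$ and $\varphi(p')=e^{-\eps|p'-p|}$ we have $\|\eta\|^2\le C\eps^{-D}e^{-\eps R}$.

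By Lemma \ref{lm2}(a), the squared difference of the two $k$-th iterates at $p$ is at most $Ck^{1+D/2}e^{-\eps_0\log^2k}$. This decays faster than every power of $k$. The two minimizers differ at $p$ by at least $C^{-1}R^{-\alpha(\delta)}$, so one of the two runs has the stated error.

If $\kappa\ge4+2\sqrt2$, then $\delta_*\le\frac12$ by Lemma \ref{lmom}. Theorem \ref{thm1} then applies to every $\delta<\delta_*$, and the lower bound applies to every $\delta>\delta_*$.
\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor2}:}
\begin{proof}
If $\kappa<\kappa_*$, Lemma \ref{lmom} provides $\delta\in(\frac13,\frac12]$ with $\kappa\,\omega(\delta)<1$, and then $\alpha(\delta)>0$.

If $\kappa>\kappa_*$, then $\delta_*<\frac13$, and Theorem \ref{thm3} applies with $\delta=\frac13$ and $\alpha(\delta)=0$. For $k<R/a$, the value $x_k(p)$ has the same law for $c$ and for $c'$. The two mean squared errors therefore add up to at least $\frac12|x^*(p)-x'(p)|^2\ge C^{-1}$.
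\end{proof}

\begin{thebibliography}{99}
\bibitem{AFC} A. Alacaoglu, O. Fercoq and V. Cevher, On the convergence of stochastic primal-dual hybrid gradient, arXiv:1911.00799.
\bibitem{BC} P. B\'enilan and M. G. Crandall, Completely accretive operators, in \emph{Semigroup Theory and Evolution Equations}, Dekker, 1991.
\bibitem{BIM} K. Bredies, J. A. Iglesias and G. Mercier, Boundedness and unboundedness in total variation regularization, arXiv:2203.03264.
\bibitem{CP} A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, \emph{J. Math. Imaging Vision} 40 (2011).
\bibitem{PDFP} P. Chen, J. Huang and X. Zhang, A primal-dual fixed point algorithm for convex separable minimization with applications to image restoration, \emph{Inverse Problems} 29 (2013).
\bibitem{CM} A. Cialdea and V. Maz'ya, Criterion for the $L^p$-dissipativity of second order differential operators with complex coefficients, \emph{J. Math. Pures Appl.} 84 (2005).
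\bibitem{DY} D. Davis and W. Yin, Convergence rate analysis of several splitting schemes, in \emph{Splitting Methods in Communication, Imaging, Science, and Engineering}, Springer, 2016.
\bibitem{DG} E. De Giorgi, Un esempio di estremali discontinue per un problema variazionale di tipo ellittico, \emph{Boll. Un. Mat. Ital.} (4) 1 (1968).
\bibitem{DMS} S. Demko, W. F. Moss and P. W. Smith, Decay rates for inverses of band matrices, \emph{Math. Comp.} 43 (1984).
\bibitem{Gaf} M. P. Gaffney, The conservation property of the heat equation on Riemannian manifolds, \emph{Comm. Pure Appl. Math.} 12 (1959).
\bibitem{IM} J. A. Iglesias and G. Mercier, Influence of dimension on the convergence of level-sets in total variation regularization, arXiv:1811.12243.
\bibitem{JLLO} M. Jacobs, F. L\'eger, W. Li and S. Osher, Solving large-scale optimization problems with a convergence rate independent of grid size, arXiv:1805.09453.
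\bibitem{SVRG} R. Johnson and T. Zhang, Accelerating stochastic gradient descent using predictive variance reduction, \emph{NIPS}, 2013.
\bibitem{Kosh} A. Koshelev, \emph{Regularity Problem for Quasilinear Elliptic and Parabolic Systems}, Lecture Notes in Math. 1614, Springer, 1995.
\bibitem{LY} Z. Li and M. Yan, New convergence analysis of a primal-dual algorithm with large stepsizes, \emph{Adv. Comput. Math.} 47 (2021).
\bibitem{LFP} J. Liang, J. Fadili and G. Peyr\'e, Local linear convergence analysis of primal-dual splitting methods, arXiv:1705.01926.
\bibitem{LV} I. Loris and C. Verhoeven, On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty, \emph{Inverse Problems} 27 (2011).
\bibitem{Meyers} N. G. Meyers, An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations, \emph{Ann. Scuola Norm. Sup. Pisa} 17 (1963).
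\bibitem{RT} P. Rebeschini and S. Tatikonda, Locality in network optimization, \emph{IEEE Trans. Control Netw. Syst.} 6 (2019).
\bibitem{Salim} A. Salim, L. Condat, K. Mishchenko and P. Richt\'arik, Dualize, split, randomize: toward fast nonsmooth optimization algorithms, arXiv:2004.02635.
\bibitem{SAZ} S. Shin, M. Anitescu and V. M. Zavala, Exponential decay of sensitivity in graph-structured nonlinear programs, arXiv:2101.03067.
\bibitem{TZ} T. Zhang, Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising, arXiv:2611.40270.
\bibitem{ZC} T. Zhang and S. Chatterjee, Element-wise estimation error of generalized fused lasso, arXiv:2203.04369.
\bibitem{ZZ} Y.-N. Zhu and X. Zhang, A stochastic variance reduced primal dual fixed point method for linearly constrained separable optimization, arXiv:2007.11783.
\end{thebibliography}

\end{document}
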